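\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Continuity of Gaussian Processes with Signature Covariances\\
using the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Toth and Oberhauser that the Gaussian
process (GP) with signature covariance has continuous samples, with an explicit
modulus of continuity. Their proof covers a ball in path space by lattice paths
and applies Dudley's entropy theory. Ours applies the Cauchy--Schwarz inequality
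once, in feature space. It covers all hyperparameters, needs no bound on the
length of the paths, and improves the order of the modulus from $\sqrt\delta$ to
$\delta$, which is optimal. As complements, we treat the uniform distance
between paths and the untruncated signature covariance.
\end{abstract}

\section{Introduction}

A GP prior for sequential data is a random function whose argument is a path,
and one wants this function to take similar values on similar paths.
\citet[Theorem~1]{TO} establish this when the covariance is an inner product of
truncated signatures, and they bound the modulus of continuity of the samples.
Two lines of earlier work are relevant to their result.

\paragraph{Entropy approaches.}
\citet{Dudley} controls the regularity of a GP by the covering numbers of its
index set. The proof in \citet[Appendix~C]{TO} takes this route. It approximates
paths by lattice paths, using a signature estimate of \citet{LX}, and counts the
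lattice paths. It then bounds the entropy integral, invokes Dudley's theorem for
a continuous modification, and finishes with an almost sure modulus theorem from
\citet{Kh}. The entropy proof also appears in \citet[Appendix~2.A]{Toth}.

\paragraph{Series approaches.}
Writing a GP as a linear combination of features with Gaussian weights is
classical \citep[Section~2.1]{RW}, and it is how Toth and Oberhauser themselves
introduce their covariance. For finitely many features on a Euclidean domain,
\citet{DC} remark that this representation passes the regularity of the features
on to the samples. For untruncated signature kernels, \citet[Section~6]{CST}
construct Gaussian random elements of a weighted Banach space of functions on
path space and identify their Cameron--Martin spaces. Membership of such a space
does not by itself give a rate of continuity.

\paragraph{Our contribution.}
We observe that the weight representation already contains the whole theorem,
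including the modulus. The modulus is measured in the canonical distance of the
GP. This is the Euclidean distance between finite-dimensional feature vectors,
and each sample is a linear function of those same vectors. Hence each sample is
Lipschitz. The proof uses no estimate on signatures, no approximation of paths,
no infinite series and no regularity theorem for GPs. Its ingredients are
textbook material; our point is that they replace every step of the entropy
proof and give a stronger conclusion. The complete proof is in
Section~\ref{sec:main}. Section~\ref{sec:var} and the appendices contain
complements that it does not use.

\section{Background and Notation}

Fix integers $d,M\ge1$ and a number $\tau\ge0$. Put $V=\R^{1+d}$ and identify
$V^{\otimes m}$ with the Euclidean space $\R^{(d+1)^m}$. Then
$V^{\otimes0}=\R$ and $\|a\otimes b\|=\|a\|\,\|b\|$.

\paragraph{Paths and their signatures.}
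Let $\cX_{paths}$ be the set of continuous paths $\bx:[0,t_\bx]\to\R^d$ that
start at $0$ and have finite length $\|\bx\|_{bv}$. The duration $t_\bx$ may
depend on $\bx$. Let $\cX^L_{paths}$ be the subset where $\|\bx\|_{bv}\le L$.
With $\bx_\tau(t)=(\tau t,\bx(t))\in V$, the signature levels of $\bx$ are
$S_0(\bx)=1$ and
\[
 S_m(\bx)=\int_{0<t_1<\dots<t_m<t_\bx}
 d\bx_\tau(t_1)\otimes\dots\otimes d\bx_\tau(t_m)\in V^{\otimes m}.
\]

\paragraph{The covariance.}
For each $m$, let $\Sigma_m^2$ be any covariance matrix on $V^{\otimes m}$,
possibly singular, and let $\Sigma_m$ be its symmetric positive semidefinite
square root. The signature covariance is
\begin{equation}\label{eq:k}
 k(\bx,\by)=\sum_{m=0}^M\langle\Sigma_m^2,S_m(\bx)\otimes S_m(\by)\rangle
 =\sum_{m=0}^M\langle\Sigma_mS_m(\bx),\Sigma_mS_m(\by)\rangle .
\end{equation}
The two sums agree because both have $m$-th term
$S_m(\bx)^\top\Sigma_m^2S_m(\by)$.

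\paragraph{The regularity theorem.}
As in \citet[Appendix~C]{TO}, continuity refers to the canonical pseudo-metric
$d_k$, and $\omega$ denotes the modulus of continuity of a process $f$ on
$\cX^L_{paths}$:
\[
 d_k(\bx,\by)^2=k(\bx,\bx)-2k(\bx,\by)+k(\by,\by),\qquad
 \omega(\delta)=\sup_{\substack{\bx,\by\in\cX^L_{paths}\\ d_k(\bx,\by)<\delta}}
 |f_\bx-f_\by| .
\]
Here is their theorem, with the bound from their appendix written out.

\begin{theorem}[Toth and Oberhauser]\label{thm:TO}
For every $L>0$, the function \eqref{eq:k} is the covariance of a centered GP on
$\cX^L_{paths}$ whose samples are continuous and almost surely satisfy
\begin{equation}\label{eq:TO}
 \limsup_{\delta\to0}
 \frac{\omega(\delta)}
 {4\sqrt{(d+1)L\sqrt M}\,\sqrt\delta+c\,\delta\sqrt{\ln\ln(1/\delta)}}\le24 ,
\end{equation}
with a universal constant $c>0$.
\end{theorem}

\section{From signature covariances to Lipschitz samples}\label{sec:main}

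The index set of the GP is infinite-dimensional, but $k$ sees a path only
through $D=\sum_{m=0}^M(d+1)^m$ real numbers. This is the only property of
signatures that we need.

\begin{theorem}\label{thm:main}
Let $\xi$ be a standard Gaussian vector in $\R^D$, and put
\[
 \Psi(\bx)=\big(\Sigma_0S_0(\bx),\dots,\Sigma_MS_M(\bx)\big)\in\R^D,
 \qquad f_\bx=\langle\xi,\Psi(\bx)\rangle .
\]
Then $f$ is a centered GP on $\cX_{paths}$ with covariance $k$, and every sample
satisfies
\begin{equation}\label{eq:lip}
 |f_\bx-f_\by|\le\|\xi\|\,d_k(\bx,\by)
 \qquad\text{for all }\bx,\by\in\cX_{paths}.
\end{equation}
In particular, Theorem~\ref{thm:TO} holds, with $0$ in place of $24$ and with
any $c\ge0$.
\end{theorem}

\begin{proof}
Any finite collection of values of $f$ is a linear image of $\xi$, so $f$ is a
centered GP. Since $\E[\xi\xi^\top]=I$, equation \eqref{eq:k} gives
$\E[f_\bx f_\by]=\langle\Psi(\bx),\Psi(\by)\rangle=k(\bx,\by)$. Hence
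$d_k(\bx,\by)=\|\Psi(\bx)-\Psi(\by)\|$, and by Cauchy--Schwarz
\[
 |f_\bx-f_\by|=|\langle\xi,\Psi(\bx)-\Psi(\by)\rangle|\le\|\xi\|\,d_k(\bx,\by).
\]
So every sample is continuous, and $\omega(\delta)\le\|\xi\|\delta$. For
$\delta<1/e$, the quotient in \eqref{eq:TO} is therefore at most
$\|\xi\|\sqrt\delta\big/\big(4\sqrt{(d+1)L\sqrt M}\big)$, which tends to $0$.
\end{proof}

The proof also gives a bound at every scale: $\E\,\omega(\delta)\le\sqrt
D\,\delta$ for all $\delta,L>0$. Here $\omega(\delta)$ is measurable because it
is a supremum of continuous functions of $\xi$.

\paragraph{Optimality.}
The order $\delta$ cannot be improved. Suppose that $\Sigma_1$ is invertible,
fix a unit vector $e\in\R^d$, and let $\bx^r(t)=rte$ on $[0,1]$, where
$0\le r\le L$. Since $S_m(\bx^r)=(\tau,re)^{\otimes m}/m!$, the vector
$\Psi(\bx^r)$ is a polynomial in $r$. Its derivative $w$ at $r=0$ is nonzero,
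because its component on level one is $\Sigma_1(0,e)$. We have
\[
 d_k(\bx^r,\bx^0)=r\|w\|+O(r^2),\qquad
 f_{\bx^r}-f_{\bx^0}=r\langle\xi,w\rangle+O(r^2).
\]
Taking $r=\delta/(2\|w\|)$ gives
$\liminf_{\delta\to0}\omega(\delta)/\delta\ge|\langle\xi,w\rangle|/(2\|w\|)$,
which is almost surely positive.

\paragraph{Comparison with the entropy proof.}
The covering number estimate of \citet[Appendix~C]{TO} is a step in their proof
of Theorem~\ref{thm:TO}, and we neither use nor reprove it. It is written for
identity weights and without the time coordinate. If the weights are identities
and $\tau>0$, then $\cX^L_{paths}$ has no finite cover by $d_k$-balls, since it
contains constant paths of every duration, for which
$S_1(\bx)=(\tau t_\bx,0)$. Theorem~\ref{thm:main} includes this case.

\section{Variations}\label{sec:var}

We record two statements that go beyond Theorem~\ref{thm:TO}. Put
\[
 s=\sup_m\|\Sigma_m\|_{op},\qquad
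 \cY^R=\{\bx\in\cX_{paths}:\|\bx_\tau\|_{bv}\le R\}.
\]
If $\tau=0$ then $\cY^L=\cX^L_{paths}$. In general, a path of length at most $L$
and duration at most $T$ lies in $\cY^{L+\tau T}$.

\paragraph{Other distances between paths.}
One may also ask for continuity in a distance that does not involve signatures.
Extend $\bx$ and $\bx_\tau$ to be constant after time $t_\bx$, and let
\[
 \rho(\bx,\by)=\sup_{t\ge0}\|\bx_\tau(t)-\by_\tau(t)\| .
\]
Signatures are well known to be continuous under uniform convergence with
bounded length; see \citet{FV}. Appendix~\ref{app:sig} proves the following
explicit form.

\begin{proposition}\label{prop:unif}
For $\bx,\by\in\cY^R$ we have $d_k(\bx,\by)\le2se^{2R}\rho(\bx,\by)$. Hence the
process of Theorem~\ref{thm:main} satisfies
$|f_\bx-f_\by|\le2se^{2R}\|\xi\|\,\rho(\bx,\by)$ on $\cY^R$.
\end{proposition}

Note that
$\tau|t_\bx-t_\by|\le\rho(\bx,\by)\le\tau|t_\bx-t_\by|+\|\bx-\by\|_{bv}$. By the
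first inequality, each $\rho$-ball of $\cX^L_{paths}$ lies in some $\cY^R$, so
all samples are $\rho$-continuous on $\cX^L_{paths}$. By the second, they are
also continuous for the bounded variation distance on its right-hand side.

\paragraph{Untruncated signatures.}
The constant $\sqrt D$ grows exponentially with $M$. This has no effect on
\eqref{eq:TO}, but it matters when $M=\infty$, a case for which
\citet[Section~3.4]{SigGPDE} cite Theorem~\ref{thm:TO} and in which
\citet{CST} construct GPs. Applying Cauchy--Schwarz on each level separately
gives a modulus here too, with an arbitrarily small loss in the exponent. The
proof is in Appendix~\ref{app:inf}.

\begin{proposition}\label{prop:inf}
Let $M=\infty$ in \eqref{eq:k} and suppose $s<\infty$. There is a centered GP
$f$ on $\cX_{paths}$ with covariance $k$ such that, for every $R>0$ and
$0<\alpha<1$, almost surely
\[
 |f_\bx-f_\by|\le Z_{\alpha,R}\,d_k(\bx,\by)^\alpha
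 \qquad\text{for all }\bx,\by\in\cY^R,
\]
where $Z_{\alpha,R}\ge0$ is a random variable with
\begin{equation}\label{eq:Z}
 \E Z_{\alpha,R}\le\sum_{m\ge0}(d+1)^{m/2}
 \Big(\frac{2sR^m}{m!}\Big)^{1-\alpha}<\infty .
\end{equation}
\end{proposition}

Setting $\Sigma_m=0$ above a given level shows that the same bound holds for
truncated covariances, uniformly in the truncation level.

\section{Conclusion}

A sample of a GP with truncated signature covariance is a linear functional on a
Euclidean space whose distance is the canonical distance of the GP. This proves
the regularity theorem of Toth and Oberhauser, with a modulus of optimal order.
Bounds on path length and estimates on iterated integrals enter only when one
changes the distance or removes the truncation. As in the original theorem, the
paths evolve in a finite-dimensional space. We have not treated the variant in
which they are first lifted to an infinite-dimensional one.

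\appendix
\bigskip
\noindent\textbf{\large Supplementary material}

\section{Signature estimates}\label{app:sig}

Both propositions rest on standard estimates for iterated integrals
\citep[see][]{FV}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:sig}
For $\bx,\by\in\cY^R$ and $m\ge1$,
\[
 \|S_m(\bx)\|\le\frac{R^m}{m!},\qquad
 \|S_m(\bx)-S_m(\by)\|\le2\rho(\bx,\by)\frac{(2R)^{m-1}}{(m-1)!}.
\]
\end{lemma}

\begin{proof}
Write $u=\bx_\tau$, $w=\by_\tau$, $h=u-w$ and $\epsilon=\rho(\bx,\by)$. Let
$a(t)$ and $b(t)$ be the lengths of $u$ and $w$ on $[0,t]$, and let
$\lambda=a+b$. These three functions are continuous, nondecreasing and zero at
$0$. Define $U_0=1$ and $U_{m+1}(t)=\int_0^tU_m\otimes du$, and define $W_m$
from $w$ in the same way. For $t\ge\max(t_\bx,t_\by)$ we have $U_m(t)=S_m(\bx)$
and $W_m(t)=S_m(\by)$.

Since $\int_0^ta^m\,da=a(t)^{m+1}/(m+1)$, induction gives
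$\|U_m(t)\|\le a(t)^m/m!$, and likewise $\|W_m(t)\|\le b(t)^m/m!$. This proves
the first estimate. As $\lambda\le2R$, the second follows from
\[
 \|U_m(t)-W_m(t)\|\le2\epsilon\frac{\lambda(t)^{m-1}}{(m-1)!}
 \qquad\text{for all }t\ge0,
\]
which we also prove by induction. For $m=1$ the left side is
$\|h(t)\|\le\epsilon$. For the step, write $U_{m+1}(t)-W_{m+1}(t)$ as
$\int_0^t(U_m-W_m)\otimes du+\int_0^tW_m\otimes dh$. Exchanging the order of
integration in the last term gives
\[
 U_{m+1}(t)-W_{m+1}(t)=\int_0^t(U_m-W_m)\otimes du
 +\int_0^tW_{m-1}(r)\otimes dw(r)\otimes\big(h(t)-h(r)\big).
\]
Since $\|h(t)-h(r)\|\le2\epsilon$ and $b\le\lambda$, the norm of this is at most
\[
 2\epsilon\int_0^t\frac{\lambda^{m-1}}{(m-1)!}\,(da+db)
 =2\epsilon\frac{\lambda(t)^m}{m!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
By Lemma~\ref{lem:sig},
$d_k(\bx,\by)\le s\sum_{m\ge1}\|S_m(\bx)-S_m(\by)\|\le2se^{2R}\rho(\bx,\by)$.
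Now apply \eqref{eq:lip}.
\end{proof}

\section{GPs with untruncated signature covariances}\label{app:inf}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Let $\xi_m\in V^{\otimes m}$, $m\ge0$, be independent standard Gaussian vectors.
For $0\le\alpha<1$ put
\[
 Z_{\alpha,R}=\sum_{m\ge0}\|\xi_m\|\Big(\frac{2sR^m}{m!}\Big)^{1-\alpha}.
\]
Then \eqref{eq:Z} follows from $\E\|\xi_m\|\le(d+1)^{m/2}$ and the ratio test.
In particular, with probability one $Z_{0,R}$ is finite for all integers
$R\ge1$. By Lemma~\ref{lem:sig}, $\|\Sigma_mS_m(\bx)\|\le sR^m/m!$ on $\cY^R$.
So on this event the series
\[
 f_\bx=\sum_{m\ge0}\langle\xi_m,\Sigma_mS_m(\bx)\rangle
\]
converges absolutely for every $\bx\in\cX_{paths}$. Off the event, set $f=0$.
The terms of the series are independent and centered, with summable variances,
so it also converges in $L^2$. Thus $f$ is a centered GP with covariance $k$.

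For $\bx,\by\in\cY^R$, the number $\Delta_m=\|\Sigma_m(S_m(\bx)-S_m(\by))\|$ is
at most $d_k(\bx,\by)$, and it is also at most $2sR^m/m!$. Cauchy--Schwarz on
each level gives
\[
 |f_\bx-f_\by|\le\sum_{m\ge0}\|\xi_m\|\,\Delta_m^{1-\alpha}\Delta_m^{\alpha}
 \le Z_{\alpha,R}\,d_k(\bx,\by)^\alpha.\qedhere
\]
\end{proof}

\end{document}
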